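# How Closely Does Binned ECE Track LS-ECE? An Analysis via Prime Numbers of Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected calibration error (ECE) is usually computed by sorting predictions into $m$ bins of equal width. Chidambaram, Lee, McSwiggen and Rezchikov introduced a continuous alternative, the Logit-Smoothed ECE (LS-ECE), and compared the two at noise level $1/m$. They found close agreement on image classifiers, but large oscillations in $m$ on a 2-point distribution. We ask how far apart the two curves can be when nothing is assumed about the data or the predictor, and we determine the answer up to constant factors. Give each doubling of $m$ constant total weight, and sum the absolute differences over $m\le M$. Over all integers, the worst case has the trivial order $\log M$. Over the *primes*, it is $\Theta(1)$ for uniform noise and $\Theta(\log\log\log M)$ for Gaussian noise, and no other choice of bin numbers does better. For general $m$, we show that the excess of binned ECE over LS-ECE is, to the same accuracy, a sum of nonnegative terms indexed by the divisors of $m$.

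## 1 Introduction

A probabilistic classifier is *calibrated* if the events to which it assigns probability $t$ occur with frequency $t$. Since the work of Guo et al. (2017), departures from calibration have mostly been reported through binned ECE. This statistic depends on a number of bins $m$, so it matters how much the reported value can depend on that choice.

Chidambaram et al. (2024) proposed a way to check. Their LS-ECE is the ECE of the predictor after independent noise has been added to its logit, and it is continuous in the predictor. They plotted binned ECE with $m$ bins against LS-ECE with noise of size $1/m$. On CIFAR and ImageNet the curves nearly coincide, and switching from Gaussian to uniform noise makes little difference. On a 2-point distribution adapted from Błasiok et al. (2023), LS-ECE stays near $0$ while binned ECE alternates between about $0$ and $1/2$ with the parity of $m$.

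These experiments suggest that agreement is a special property of realistic data. We examine that suggestion through three questions:

- How much can the two curves disagree in the worst case?
- Are there bin numbers for which they must agree on every distribution, and does the choice of noise matter?
- What patterns other than parity can the disagreement follow?

### 1.1 Summary of Main Contributions

Write $B_m$ for binned ECE with $m$ bins and $L_m$ for LS-ECE with noise $\xi/m$.

1. In Section 3, we determine the worst-case total discrepancy for every way of weighting the bin numbers that gives each doubling constant weight, and for every noise with a bounded, symmetric, unimodal density (Theorem 3.7). It has order $\Gamma_M+\Lambda_M$. The term $\Gamma_M$ depends only on the bin numbers and comes from 2-point distributions. The term $\Lambda_M$ depends only on the tails of $\xi$.

2. In Section 4, we show that $\Gamma_M$ is bounded for the primes. Consequently (Theorem 4.2),
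$$
\sup_{\text{data, predictor}}\ \sum_{p\le M\text{ prime}}\frac{\log p}{p}\,|B_p-L_p|\ \asymp\
\begin{cases}1&\text{for uniform noise,}\\ \log\log\log M&\text{for Gaussian noise,}\end{cases}
$$
although the weights add up to about $\log M$. These rates are optimal among all choices of bin numbers.

3. In Section 5, we show that binned ECE equals LS-ECE plus an explicit nonnegative sum over the divisors of $m$, up to total error $O(\Lambda_M)$ (Theorem 5.1). The parity effect is the term belonging to the divisor $2$.

The upper bounds hold for empirical distributions too, so they apply to every test set of every size. They are cumulative over $m$, as they must be, since a 2-point distribution can defeat any single bin number. We have not optimized the constants, and we do not claim that they reproduce the small differences observed with at most 100 bins.

### 1.2 Related Work

**Binning.** Binning can only lower ECE, and refining a partition can only raise the binned value (Kumar et al., 2019). This gives no comparison between $B_m$ and $B_{m+1}$. When the calibration curve is Lipschitz, the binning bias is controlled by Futami and Fujisawa (2024). Without such assumptions, the closest result is due to Błasiok et al. (2023). They use randomly shifted bins to show that binned ECE, penalized by bin width and minimized over partitions, is quadratically related to the distance to calibration. In our argument, a prime number of bins plays the role of their random shift.

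**Smoothing.** Błasiok and Nakkiran (2024) show that their SmoothECE is monotone in the bandwidth and, at a tuned bandwidth, polynomially related to the distance to calibration. Combined with the previous result, this relates binning to smoothing up to a polynomial loss, for specially chosen partitions and bandwidths. Our comparison is additive, has sharp order, and concerns the standard bins across all scales. Noisy predictions have also been used to certify calibration error (Ciosek et al., 2026) and to obtain guarantees for decision makers (Gopalan et al., 2026). Hore and Barber (2026) study smoothed total variation distance as a function of bandwidth, and observe that it is often nearly monotone for non-Gaussian kernels. We know of no earlier distribution-free bound on the total discrepancy studied here, and of no earlier use of prime bin numbers for this purpose.

**Tools.** We use greedy closest-pair matching (Reingold and Tarjan, 1981). The property we need is its stability, which is familiar from matchings of point processes (Holroyd et al., 2009). Section 4 combines Dirichlet approximation with the Brun–Titchmarsh inequality, a standard approach to the distribution of $\alpha p$ modulo one.

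## 2 Background

**Notation.** We write $\|\mu\|$ for the total variation norm of a signed measure and $\mu^\pm$ for its positive and negative parts. We identify densities with measures. The letter $p$ denotes a prime, $K$ ranges over $1,2,4,\dots$, and $\varphi$ is Euler's function. Throughout, $m,M\ge2$.

Let $(X,Y)\sim\pi$ with $Y\in\{0,1\}$. Let $h$ be a measurable real-valued logit function, and let $g=\rho\circ h$, where $\rho(z)=1/(1+e^{-z})$. Top-class calibration reduces to this binary setting in the usual way. The *residual measure* on the logit line is
$$
\mu(S)=\mathbb E\big[(Y-g(X))\,\mathbf 1_{h(X)\in S}\big],
$$
and $\|\mu\|=\mathrm{ECE}_\pi(g)\le1$. Its density with respect to the law of $h(X)$ lies in $[-\rho(z),1-\rho(z)]$. Hence
$$
\int e^{z}\,d\mu^+ +\int e^{-z}\,d\mu^-\le1,\qquad \mu^-\{\rho\le t\}\le t,\qquad \mu^+\{\rho\ge1-t\}\le t. \tag{2.1}
$$

**Binned ECE.** A finite partition $\mathcal Q$ of $(0,1)$ into intervals defines a seminorm
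$$\|\mu\|_{\mathcal Q}=\sum_{I\in\mathcal Q}|\mu(\rho^{-1}I)|.$$
We say that $\mathcal Q$ *separates* two points if they lie in different intervals. Let $\mathcal U_m$ be the partition induced by the bins $[j/m,(j+1)/m)$. Then binned ECE is $B_m=\|\mu\|_{\mathcal U_m}$. More generally, a *binning scheme* is a sequence $\mathcal P=(\mathcal P_m)$ of such partitions in which every interval of $\mathcal P_m$ has length at most $2/m$.

**LS-ECE.** The noise $\xi$ is independent of $(X,Y)$. We assume that its density $\kappa$ is bounded, even, and nonincreasing on $[0,\infty)$. Following Chidambaram et al. (2024), set
$$
L_m=\mathbb E\big|\mathbb E[Y\mid T_m]-T_m\big|,\qquad T_m=\rho\big(h(X)+\xi/m\big).
$$
Put $\kappa_m(z)=m\kappa(mz)$ and $\beta_m=\mathbb E\min(1,|\xi|/m)$. Conditioning on the noisy logit gives
$$
L_m=\int_{\mathbb R}\big|\mathbb E[(Y-\rho(z))\,\kappa_m(z-h(X))]\big|\,dz. \tag{2.2}
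$$
Replacing $\rho(z)$ by $g(X)$ changes this by at most $\mathbb E|T_m-g(X)|\le\beta_m$. Also, $\kappa$ has variation at most $2\kappa(0)$. Therefore
$$
\big|L_m-\|\kappa_m*\mu\|\big|\le\beta_m,\qquad \|\kappa_m*(\delta_x-\delta_y)\|\le2\kappa(0)\,m|x-y|. \tag{2.3}
$$
Błasiok and Nakkiran (2024) use analogous estimates for SmoothECE.

**Schedules.** A *schedule* is a sequence of weights $a_m\ge0$ such that, for some constant $A$,
$$
A^{-1}\le\sum_{K<m\le2K}a_m\le A\qquad\text{for all }K=1,2,4,\dots
$$
One example is $a_m=1/m$. By Chebyshev's estimates, another is the *prime schedule*, which has $a_p=(\log p)/p$ and zero weight on composite numbers. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $A$ and $\kappa$, unless stated otherwise. Summing over dyadic blocks gives, for $0<s\le t$,
$$
\sum_{s\le m\le t}a_m\lesssim1+\log\frac ts,\qquad \sum_{m\le t}a_m\frac mt\lesssim1,\qquad \sum_{m\ge s}a_m\frac sm\lesssim1. \tag{2.4}
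$$
In the same way, $\sum_{s<m\le t}a_m\gtrsim\log(t/s)$ when $s\ge1$ and $t\ge8s$.

## 3 Tracking Properties of Binned ECE

Fix a schedule. Our object of study is the worst-case total discrepancy
$$
D_M=\sup_{\pi,h}\sum_{m\le M}a_m\,|B_m-L_m|.
$$
We will express it through two simpler quantities. The first measures how often a binning scheme separates two predictions that are within one bin width of each other:
$$
\Gamma_M(\mathcal P)=\sup_{0<u<v<1}\ u(1-v)\sum_{m\le\min(M,\,1/(v-u))}a_m\,\mathbf 1\{\mathcal P_m\text{ separates }u,v\}.
$$
We write $\Gamma_M=\Gamma_M(\mathcal U)$ for the standard bins. The second measures the tails of the noise:
$$
\Lambda_M=\inf_{R\ge2}\big\{\log R+\mathbb P(|\xi|>R)\log M\big\}.
$$
Note that $\log2\le\Lambda_M\le\log(2M)$.

### 3.1 Discrete Distributions

Distributions on one or two points already force the following lower bound.

**Lemma 3.1.** *We have $1+\sum_{m\le M}a_m\beta_m+\Gamma_M\lesssim D_M$.*

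*Proof.* Take $h=0$ and let $Y$ be a fair coin. Then $B_m=0$ and $L_m=\mathbb E|\rho(\xi/m)-1/2|\ge\beta_m/5$. So
$$5D_M\ge\sum_{m\le M}a_m\beta_m\ge a_2\beta_2\gtrsim1.$$

Next fix $u<v$ and put $\eta=u(1-v)$. Let $g(X)$ be uniform on $\{u,v\}$, with conditional label means $u-\eta$ and $v+\eta$ respectively. Both means lie in $[0,1]$, and
$$\mu=\tfrac\eta2\big(\delta_{\rho^{-1}(v)}-\delta_{\rho^{-1}(u)}\big).$$
Thus $B_m=\eta$ whenever $\mathcal U_m$ separates $u,v$. The two logits differ by $\int_u^v\frac{dt}{t(1-t)}\le(v-u)/\eta$, so (2.3) gives $L_m\le\kappa(0)m(v-u)+\beta_m$. Sum over $m\le\min(M,1/(v-u))$, use (2.4), and take the supremum over $u,v$. This yields
$$\Gamma_M\le D_M+\sum_{m\le M}a_m\beta_m+O(1)\lesssim D_M.\qquad\square$$

For the upper bound, we compare both $B_m$ and $L_m$ with a single monotone function. To construct it, we cancel positive against negative residual mass, starting with the closest pairs.

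**Lemma 3.2 (Greedy Matching).** *Suppose $\mu$ is finitely supported. There are finitely many pairs $(x_i,y_i)$, with weights $w_i>0$ and lengths $\ell_i=|x_i-y_i|>0$, such that for every $r\ge0$ the measures*
$$
\mu_r^+=\mu^+-\sum_{\ell_i\le r}w_i\delta_{x_i},\qquad \mu_r^-=\mu^--\sum_{\ell_i\le r}w_i\delta_{y_i}
$$
*are nonnegative and have supports at distance greater than $r$ from each other.*

*Proof.* While atoms of both signs remain, choose a closest pair of opposite signs and remove the smaller of their two masses from both. Each step eliminates an atom, so the process stops. The lengths are nondecreasing. Once all steps of length at most $r$ have been performed, no two atoms of opposite signs are within distance $r$. $\square$

For the rest of this subsection, $\mu$ is a finitely supported residual measure. Set $\mu_r=\mu_r^+-\mu_r^-$ and
$$
F(r)=\|\mu_r\|=\|\mu\|-2\sum_{\ell_i\le r}w_i .
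$$
Let $u_i<v_i$ be the numbers $\rho(x_i),\rho(y_i)$ in increasing order, and let $W_i=1/(u_i(1-v_i))$. If $\ell_i\le2$, then
$$
W_i=1+e^{\ell_i}+e^{\max(x_i,y_i)}+e^{-\min(x_i,y_i)}\le1+e^2\big(1+e^{x_i}+e^{-y_i}\big).
$$
Since $\sum_i w_i\le1/2$, it follows from (2.1) that
$$
\sum_{\ell_i\le2}w_iW_i\lesssim1. \tag{3.1}
$$
In words, little cancellation can occur at very confident predictions. This is why we need no assumption on the logits, even though the bins near $0$ and $1$ are very wide on the logit scale.

**Lemma 3.3.** *For every binning scheme $\mathcal P$,*
$$\sum_{m\le M}a_m\big|\|\mu\|_{\mathcal P_m}-F(1/m)\big|\lesssim1+\Gamma_M(\mathcal P).$$

*Proof.* By the triangle inequality,
$$
\big|\|\mu\|_{\mathcal P_m}-\|\mu_{1/m}\|_{\mathcal P_m}\big|\le2\sum_{\ell_i\le1/m}w_i\,\mathbf 1\{\mathcal P_m\text{ separates }u_i,v_i\}.
$$
As $v_i-u_i\le\ell_i$, the weighted sum of the right side over $m\le M$ is at most $2\Gamma_M(\mathcal P)\sum_{\ell_i\le2}w_iW_i$. This is $O(\Gamma_M(\mathcal P))$ by (3.1).

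It remains to bound
$$
F(1/m)-\|\mu_{1/m}\|_{\mathcal P_m}=2\sum_{I\in\mathcal P_m}\min\big\{\mu_{1/m}^+(\rho^{-1}I),\ \mu_{1/m}^-(\rho^{-1}I)\big\}. \tag{3.2}
$$
An interval not contained in $[2/m,1-2/m]$ lies in $(0,4/m]$ or in $[1-4/m,1)$. By (2.1), the minima for all such intervals add up to at most $8/m$.

For any other interval $I$, both $t$ and $1-t$ vary by a factor of at most $2$ on $I$. The length $r$ of $\rho^{-1}I$ therefore satisfies
$$
r\le2\log2<2\qquad\text{and}\qquad r\le\frac{8}{m\,t(1-t)}\quad\text{for every }t\in I.
$$
If $r\le1/m$, the minimum in (3.2) vanishes by Lemma 3.2. Otherwise, one of $\mu_r^\pm$ vanishes on $\rho^{-1}I$. The minimum is then at most the total weight of the pairs that have an endpoint in $\rho^{-1}I$ and satisfy $1/m<\ell_i\le r$. Taking $t$ to be the image of that endpoint, and noting that $t(1-t)\ge1/W_i$, we see that each such pair has
$$
\ell_i\le2\qquad\text{and}\qquad 1/\ell_i<m\le8W_i/\ell_i.
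$$
A pair has endpoints in at most two intervals. By (2.4) and (3.1), the weighted sum of (3.2) over $m$ is thus
$$\lesssim1+\sum_{\ell_i\le2}w_i\big(1+\log(8W_i)\big)\lesssim1.\qquad\square$$

**Lemma 3.4.** *We have $\sum_{m\le M}a_m|L_m-F(1/m)|\lesssim\Lambda_M$.*

*Proof.* Fix $R\ge2$, and put $\tau=\mathbb P(|\xi|>R)$ and $r=2R/m$. The restriction of $\kappa_m$ to $[-R/m,R/m]$ has mass $1-\tau$. By Lemma 3.2, its convolutions with $\mu_r^+$ and $\mu_r^-$ have disjoint supports. Hence
$$F(r)-2\tau\le\|\kappa_m*\mu_r\|\le F(r).$$
Now restore the pairs of length at most $r$, using (2.3) for those of length at most $1/m$. We obtain
$$
|L_m-F(1/m)|\le\beta_m+2\tau+2\kappa(0)\sum_{\ell_i\le1/m}w_i\,m\ell_i+4\sum_{1/m<\ell_i\le2R/m}w_i.
$$
Moreover, $\beta_m\le\tau+\min(1,R/m)$. Sum over $m\le M$, applying (2.4) separately to each pair. The total is $O(\log R+\tau\log M)$, and we take the infimum over $R$. $\square$

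### 3.2 General Probability Measures

The preceding bounds do not depend on the number of atoms, so they pass to the limit.

**Proposition 3.5.** *For every $\pi$, every $h$ and every binning scheme $\mathcal P$,*
$$
\sum_{m\le M}a_m\big|\|\mu\|_{\mathcal P_m}-L_m\big|\lesssim\Gamma_M(\mathcal P)+\Lambda_M.
$$

*Proof.* Lemmas 3.3 and 3.4 give the bound for the empirical distribution of any i.i.d. sample from $\pi$. As the sample grows, each binned quantity converges almost surely to its population value.

By (2.2), the empirical $L_m$ is the $L^1(\mathbb R)$ norm of an average of i.i.d. copies of the function $z\mapsto(Y-\rho(z))\kappa_m(z-h(X))$, which has norm at most $1$. The strong law of large numbers holds for i.i.d. elements of a separable Banach space with integrable norm, so the empirical $L_m$ also converges almost surely to its population value. Only finitely many $m$ are involved, and the result follows. $\square$

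One might expect the term $\Lambda_M$ to be an artifact of truncating the noise, particularly for Gaussian tails. We show that it is necessary. The idea is to place positive residual mass on a Cantor set and to spread negative mass thinly over many generations of its gaps. Even a very light tail of the smoothed positive mass can then cancel a constant fraction of an entire generation.

**Proposition 3.6.** *We have $\Lambda_M\lesssim D_M$.*

*Proof.* By Lemma 3.1, we may assume that $\Lambda_M$ exceeds a large constant. Choose an even integer $b\ge8$ with $\log b\ge\Lambda_M/4$ and $\log(2b)\le\Lambda_M/2$, and set $n=\lfloor\log M/\log b\rfloor$. Since $\Lambda_M\le\log(2M)$, we have $n\ge2$. Taking $R=2b$ in the definition of $\Lambda_M$ gives
$$
\mathbb P(|\xi|>2b)\ge\frac{\Lambda_M}{2\log M}\ge\frac{\log b}{\log M}\ge\frac1{2n}. \tag{3.3}
$$

*The distribution.* Let $C_j$ be the set of points of $[0,1)$ whose first $j$ digits in base $b$ are even, and let $G_j=C_{j-1}\setminus C_j$. Each of these two sets has Lebesgue measure $2^{-j}$ and is a union of $b$-adic intervals of length $b^{-j}$. Let $\lambda$ and $\gamma_j$ be the uniform probability measures on $C_n$ and $G_j$, and put
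$$
\mu=\frac1{8n}\sum_{j=1}^n(\lambda-\gamma_j).
$$
To realize $\mu$ as a residual measure, let $X$ have law $4|\mu|$ and let $h(x)=x$. Set $\mathbb P(Y=1\mid X=x)$ equal to $\rho(x)+1/4$ on $C_n$ and to $\rho(x)-1/4$ elsewhere. This is valid because $1/2\le\rho\le3/4$ on $[0,1]$.

We consider only the bin numbers in $\mathcal M=\{m:b^{\lceil n/2\rceil}<m\le b^n\}$, which have total weight $\gtrsim n\log b$. For $m\in\mathcal M$, define $i=i(m)$ by $b^i<m\le b^{i+1}$, so that $n/2\le i<n$. Let
$$
\mu^{(m)}=\frac1{8n}\sum_{j\le i}(\lambda-\gamma_j).
$$

*Fine generations contribute little.* The measures $\lambda$ and $\gamma_j$ give equal mass to every interval $[2kb^{-j},(2k+2)b^{-j})$. They can therefore be coupled to within distance $2b^{-j}$. The images $u\le v$ under $\rho$ of any coupled pair satisfy $v-u\le b^{-j}$ and $u(1-v)\ge1/8$. By the definition of $\Gamma_M$, together with (2.3) and (2.4),
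$$
\sum_{m\le b^j}a_m\Big(\|\lambda-\gamma_j\|_{\mathcal U_m}+\|\kappa_m*(\lambda-\gamma_j)\|\Big)\lesssim\Gamma_M+1.
$$
Since $j>i(m)$ exactly when $m\le b^j$, averaging over $j$ gives
$$
\sum_{m\in\mathcal M}a_m\Big(\|\mu-\mu^{(m)}\|_{\mathcal U_m}+\|\kappa_m*(\mu-\mu^{(m)})\|\Big)\lesssim\Gamma_M+1. \tag{3.4}
$$

*Binning cancels little of the coarse generations.* On $[0,1]$ we have $\rho'\ge1/6$. So a point of $G_j$ that shares a bin with a point of $C_n$ lies within $6/m$ of an endpoint of its own $b$-adic interval of length $b^{-j}$. Such points have $\gamma_j$-measure at most $12b^j/m$. By (2.4),
$$
\sum_{m\in\mathcal M}a_m\Big(\|\mu^{(m)}\|-\|\mu^{(m)}\|_{\mathcal U_m}\Big)\le\frac1{4n}\sum_{j=1}^n\sum_{m>b^j}a_m\frac{12b^j}{m}\lesssim1. \tag{3.5}
$$

*Smoothing cancels more.* Fix $m\in\mathcal M$, $j\le i$ and $z\in G_j$. The density of $\gamma_j$ is $2^j$ on an interval of length $b^{-j}>1/m$ containing $z$. Hence
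$$
(\kappa_m*\gamma_j)(z)\ge c_0\,2^j,\qquad c_0=\mathbb P(0<\xi<1/2)>0.
$$
The $b$-adic interval of length $b^{1-j}$ containing $z$ includes $b/2$ intervals of $C_j$, each of $\lambda$-measure $2^jb^{-j}$. At least $\lceil b/4\rceil$ of them lie on one side of $z$, and the $k$-th nearest on that side lies entirely within distance $2kb^{-j}$ of $z$. Using the monotonicity of $\kappa_m$ at each step,
$$
(\kappa_m*\lambda)(z)\ge2^jb^{-j}\sum_{k=1}^{\lceil b/4\rceil}\kappa_m(2kb^{-j})\ge2^{j-1}\int_{2b^{-j}}^{(2+b/2)b^{-j}}\kappa_m\ge2^{j-3}\int_{2b^{-j}}^{2b^{1-j}}\kappa_m=\frac{2^j\tau_j}{16},
$$
where $\tau_j=\mathbb P(2b^{-j}\le|\xi|/m<2b^{1-j})$. By (3.3) and $m\le b^{i+1}$,
$$
\sum_{j\le i}\tau_j=\mathbb P\big(2mb^{-i}\le|\xi|<2m\big)\ge\frac1{2n}-\beta_m.
$$
Integrating over the disjoint sets $G_j$ and using $i\ge n/2$, we find
$$
\begin{aligned}
\|\mu^{(m)}\|-\|\kappa_m*\mu^{(m)}\|&=\frac1{4n}\int\min\Big\{i\,\kappa_m*\lambda,\ \sum_{j\le i}\kappa_m*\gamma_j\Big\}\\
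&\ge\frac1{4n}\sum_{j\le i}\min\Big\{\frac{i\tau_j}{16},c_0\Big\}\\
&\ge c\min\Big\{\sum_{j\le i}\tau_j,\frac1n\Big\}\ \ge\ c\Big(\frac1{2n}-\beta_m\Big),
\end{aligned} \tag{3.6}
$$
where $c>0$ depends only on $\kappa$.

Combining (2.3), (3.4), (3.5) and (3.6) gives constants $c',C>0$ such that
$$
D_M\ge\sum_{m\in\mathcal M}a_m(B_m-L_m)\ge c'\log b-C\Big(1+\Gamma_M+\sum_{m\le M}a_m\beta_m\Big).
$$
The last bracket is $O(D_M)$ by Lemma 3.1. Therefore $\Lambda_M\le4\log b\lesssim D_M$. $\square$

These bounds together answer our first question.

**Theorem 3.7 (Worst-Case Discrepancy).** *For every schedule, every noise with a bounded, symmetric, unimodal density, and every $M\ge2$,*
$$
D_M\asymp\Gamma_M+\Lambda_M.
$$

*Proof.* The upper bound is Proposition 3.5 with $\mathcal P=\mathcal U$. The lower bound follows from Lemma 3.1 and Proposition 3.6. $\square$

## 4 Prime Numbers of Bins

Theorem 3.7 reduces the choice of bin numbers to the arithmetic problem of making $\Gamma_M$ small. For $a_m=1/m$, two very close points on either side of $1/2$ are separated by every even $m$. Thus $D_M\asymp\log M$, which is the order of the total weight.

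Avoiding even numbers does not help, and neither does any schedule with $a_m\le C/m$. Indeed, the integers up to $M$ with no prime factor below $z$ then have weight at most $C\prod_{p<z}(1-1/p)\log M+O_{C,z}(1)$. For a large fixed $z$ and all large $M$, this is less than half the total weight. The multiples of some prime $p<z$ therefore carry a fixed proportion of the weight, and they all separate $1/p$ from the points just below it. So again $D_M\asymp\log M$, with constants that also depend on $C$.

We therefore need a sparser set. Randomly shifted bins of width $1/K$ cut an interval of length $\delta\le1/K$ with probability $K\delta$. The next lemma shows that a random prime number of bins is nearly as good.

We use the Brun–Titchmarsh inequality in the form proved by Montgomery and Vaughan (1973). For $x>0$, $H>q$ and $\gcd(r,q)=1$, the interval $(x,x+H]$ contains at most
$$\frac{2H}{\varphi(q)\log(H/q)}$$
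primes congruent to $r$ modulo $q$.

**Lemma 4.1.** *Let $I\subset(0,1)$ be an interval of length $\theta/K$, where $0<\theta\le1$. The number of primes $p\in(K,2K]$ for which $I$ contains a fraction $j/p$ is at most*
$$
1+C\,\theta\log(2/\theta)\,\frac K{\log(2K)},
$$
*where $C$ is an absolute constant.*

*Proof.* Fractions in $(0,1)$ with distinct prime denominators at most $2K$ are at least $1/(4K^2)$ apart. The count is therefore at most $1+4\theta K$. This suffices if $\theta\le K^{-1/4}$, since then $\log(2K)\le4\log(2/\theta)$.

Suppose $\theta>K^{-1/4}$, and fix $\alpha\in I$. By Dirichlet's approximation theorem,
$$\alpha=s/q+\varepsilon,\qquad \gcd(s,q)=1,\qquad 1\le q\le\sqrt K,\qquad |\varepsilon|\le\frac1{q\sqrt K}.$$
If $j/p\in I$, then the integer $k=jq-sp$ satisfies
$$
|k-pq\varepsilon|=pq\,|j/p-\alpha|\le2\theta q. \tag{4.1}
$$
Since $p>q$ and $0<j<p$, the integer $k$ is nonzero and coprime to $q$. Also $|k|\le T:=2q(K|\varepsilon|+\theta)$. By inclusion–exclusion over the divisors of $q$, of which there are at most $2\sqrt q$, the number of possible values of $k$ is at most
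$$
2\min\{T,\ T\varphi(q)/q+2\sqrt q\}.
$$

For fixed $k$, the congruence $sp\equiv-k\pmod q$ places $p$ in one reduced residue class. By (4.1), $p$ also lies in an interval of length $H=\min\{K,4\theta/|\varepsilon|\}$, where $H=K$ if $\varepsilon=0$. We have
$$
H/q\ge\min\{\sqrt K,\,4\theta\sqrt K\}\ge K^{1/4},\qquad TH\le10\,\theta qK.
$$
Brun–Titchmarsh, applied to an enclosing interval of length $2H$, leaves $O\big(H/(\varphi(q)\log(2K))\big)$ primes for each $k$. The total count is thus
$$
\lesssim\frac K{\log(2K)}\min\Big\{\frac{\theta q}{\varphi(q)},\ \theta+\frac{\sqrt q}{\varphi(q)}\Big\}.
$$

If $q$ has $\omega$ distinct prime factors, then $q/\varphi(q)\le\prod_{l=1}^{\omega}\frac{l+1}l\le1+\log_2q$. For $q\le\theta^{-4}$, the first entry of the minimum is therefore $O(\theta\log(2/\theta))$. For $q>\theta^{-4}$, the second is $O(\theta+q^{-1/4})=O(\theta)$. $\square$

We can now answer the second question.

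**Theorem 4.2 (Prime Bins Track LS-ECE).** *For every noise with a bounded, symmetric, unimodal density,*
$$
\sup_{\pi,h}\ \sum_{p\le M}\frac{\log p}p\,|B_p-L_p|\asymp\Lambda_M,
$$
*and no schedule achieves a smaller order. As $M\to\infty$, this order is $1$ for uniform noise, $\log\log\log M$ for Gaussian noise, and $\log\log M$ for Cauchy noise. It stays bounded if and only if $\xi$ is bounded.*

*Proof.* Fix $u<v$ and put $\delta=v-u$. If $\mathcal U_p$ separates $u,v$, then $[u,v]$ contains a fraction $j/p$. Each prime in $(K,2K]$ has weight at most $\log(2K)/K$. By Lemma 4.1,
$$
\sum_{p\le1/\delta}\frac{\log p}p\,\mathbf 1\{\mathcal U_p\text{ separates }u,v\}\lesssim\sum_{K\le1/\delta}\Big(\frac{\log(2K)}K+K\delta\log\frac2{K\delta}\Big)\lesssim1,
$$
because $K$ runs over powers of two. So $\Gamma_M\lesssim1$ for the prime schedule, and Theorem 3.7 gives the first two claims.

It remains to evaluate $\Lambda_M$. Write $N=\log M$.

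- If $\xi$ is bounded, take $R$ beyond its support to get $\Lambda_M=O(1)$. If $\xi$ is unbounded, then $\Lambda_M\ge\min\{\log R_0,\,N\,\mathbb P(|\xi|>R_0)\}$ for every $R_0\ge2$, so $\Lambda_M\to\infty$.
- For standard Gaussian noise, $R=\sqrt{2\log N}$ gives $\Lambda_M\lesssim\log\log N$. The preceding lower bound with $R_0=\sqrt{\log N}$ matches it.
- For Cauchy noise, the choices $R=N$ and $R_0=\sqrt N$ give $\Lambda_M\asymp\log N$. $\square$

**Comparison to Chidambaram et al. (2024).** Take the uniform noise considered in their appendix, and any $\varepsilon>0$. By Theorem 4.2, among the infinitely many ranges $(K,2K]$ there are only $O(1/\varepsilon)$ in which the average of $|B_p-L_p|$ over primes exceeds $\varepsilon$. This bound is the same for all distributions and predictors, including predictors at which ECE is discontinuous. Agreement at most prime bin numbers, over a long range of scales, is therefore automatic. Their two choices of noise differ in the worst case, but only by a triple logarithm.

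## 5 Composite Numbers of Bins

Finally, we describe the disagreement that remains when all bin numbers are allowed. Let $\nu$ be the image of $\mu$ under $\rho$. The gain in binned ECE from splitting the bin $[x-r,x+r)$ at its midpoint is
$$
\Phi(x,r)=|\nu([x-r,x))|+|\nu([x,x+r))|-|\nu([x-r,x+r))|\ \ge0.
$$
For $2\le q\le K^{1/4}$, define
$$
\Delta_K(q)=\sum_{\substack{0<s<q\\ \gcd(s,q)=1}}\Phi(s/q,\,1/K),
$$
and set $\Delta_K(q)=0$ for all other $q$. We call the fractions $s/q$ appearing here *$K$-simple*. They exist only when $K\ge16$, and they are at least $K^{-1/2}\ge4/K$ apart. In particular, $\sum_q\Delta_K(q)\le\mathrm{ECE}_\pi(g)$.

**Theorem 5.1 (Divisor Formula).** *For $K<m\le2K$, define $e_m$ by*
$$
B_m=L_m+\sum_{q\mid m}\Delta_K(q)+e_m.
$$
*Then $\sum_{m\le M}|e_m|/m\lesssim\Lambda_M$ for every $\pi$ and $h$.*

*Proof.* We use the schedule $a_m=1/m$. For $K<m\le2K$, let $S_m$ be the set of $K$-simple fractions whose denominators divide $m$. Form $\mathcal P_m$ from $\mathcal U_m$ by deleting the boundaries in $S_m$. No two deleted boundaries are adjacent, so $\mathcal P$ is a binning scheme and
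$$
B_m=\|\mu\|_{\mathcal P_m}+\sum_{x\in S_m}\Phi(x,1/m). \tag{5.1}
$$

We first show that $\Gamma_M(\mathcal P)\lesssim1$. Fix $u<v$ and put $\delta=v-u$. If $\mathcal P_m$ separates $u,v$, then $[u,v]$ contains a reduced fraction whose denominator divides $m$ and exceeds $K^{1/4}$. At most $1+4\delta Q^2$ reduced fractions in $[u,v]$ have denominator in $(Q,2Q]$. Each accounts for at most $2K/Q$ values of $m\in(K,2K]$, and each such $m$ has weight at most $1/K$. Let $Q$ run over the numbers $K^{1/4},2K^{1/4},4K^{1/4},\dots$ below $2K$. The separating values of $m$ in $(K,2K]$ then have total weight at most
$$
\sum_Q\Big(\frac2Q+8\delta Q\Big)\lesssim K^{-1/4}+\delta K.
$$
The sum over $K\le1/\delta$ is bounded, which proves the claim. By Proposition 3.5, we may thus replace $\|\mu\|_{\mathcal P_m}$ by $L_m$ in (5.1), at total weighted cost $O(\Lambda_M)$.

It remains to replace $\Phi(x,1/m)$ by $\Phi(x,1/K)$. We have
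$$
|\Phi(x,1/m)-\Phi(x,1/K)|\le2\,|\nu|\big(\{t:\ 1/(2K)\le|t-x|\le1/K\}\big).
$$
The multiples of $q$ in $(K,2K]$ have total weight at most $2/q$. So the total cost is at most
$$
4\int\sum_K\ \sum_{s/q\ K\text{-simple}}\frac1q\,\mathbf 1\Big\{\frac1{2K}\le\Big|t-\frac sq\Big|\le\frac1K\Big\}\,d|\nu|(t). \tag{5.2}
$$
For fixed $t$, a fraction is counted for at most two values of $K$, and only if $|t-s/q|\le q^{-4}$. If two distinct fractions with denominators $2\le q\le q'$ both have this property, then $1/(qq')\le2q^{-4}$, so $q'\ge q^3/2\ge2q$. The reciprocals of the denominators that occur therefore sum to at most $1$. Hence (5.2) is at most $8\|\nu\|\le8$. $\square$

For the 2-point distribution with predictions $1/2\pm\varepsilon$, we have $\Delta_K(2)=1/2-\varepsilon$ whenever $16\le K<1/\varepsilon$. This is the oscillation plotted by Chidambaram et al. (2024). Placing the two points of Lemma 3.1 on either side of $1/q$ produces the corresponding effect for any other divisor $q$.

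Theorem 5.1 says that, up to total error $O(\Lambda_M)$, sums of these effects are the only disagreement possible. Because each effect is nonnegative, one direction of tracking holds over all bin numbers:
$$
\sum_{m\le M}\frac{\max\{L_m-B_m,\,0\}}m\lesssim\Lambda_M.
$$

## 6 Conclusion

We have determined, up to constants, how far binned ECE and LS-ECE can differ across bin numbers. The discrepancy has two sources. One is the recurrence of bin boundaries at simple fractions, which disappears when the number of bins is prime. The other is the tail of the noise, which costs a bounded amount for uniform noise and a triple logarithm for Gaussian noise. It would be useful to find constants small enough for the bin numbers used in practice, and to obtain a corresponding result for equal-mass bins.
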